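# ARTIFICIAL BOUNDS ON THE DUAL VARIABLES CAN DESTABILIZE THE PRIMAL-DUAL LCL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gill and Robinson propose to regularize their primal-dual augmented Lagrangian by confining its dual variables to a box. We show that, for convex programs, the bounds can only move the resulting multiplier estimate farther from the box. We then determine the effect on their primal-dual $\ell_1$ linearly constrained Lagrangian (LCL) method when the subproblems are solved exactly.

Under a mild condition on the parameters, for each small tolerance $\epsilon$ there is a three-variable linear program on which the final penalty parameter, multiplier estimate and objective error all have size $\epsilon^{-\kappa\ln\ln(1/\epsilon)+O(1)}$. The optimal multipliers do not depend on $\epsilon$, and the explicit constant $\kappa$ is sharp for linearly constrained convex programs with bounded multipliers.

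If the penalty parameter is at most doubled at each update and the box grows no faster than its square root, the method can converge to the maximizer of a convex program whenever the exponent of the feasibility tolerance is below $1/2$. This is impossible above $1/2$. A one-line change to the multiplier update removes both effects.

**Key words.** Nonlinear programming, augmented Lagrangian methods, linearly constrained Lagrangian methods, primal-dual methods, lower bounds.

**AMS subject classifications.** 49M37, 65K05, 90C25, 90C30

## 1. Introduction

We are concerned with multiplier methods for the problem

$$\text{(NP)}\qquad \underset{x\in X}{\text{minimize}}\;\; f(x)\quad\text{subject to}\quad c(x)=0,$$

where $X\subseteq\mathbb R^n$ is defined by simple bounds, $c$ has $m$ components, and $f$ and $c$ are twice continuously differentiable near $X$.

The convergence of these methods depends on the growth of the multiplier estimate relative to the penalty parameter $\rho$. For convex programs, the classical update is a proximal-point step on the dual (Rockafellar [10]). For general problems, Conn, Gould and Toint [3] control the growth with a sequence of feasibility tolerances, and Friedlander and Saunders [6] carry this device over to LCL methods. Another approach is to *safeguard* the estimate by projecting it onto a box between subproblems. Kanzow and Steck [9] give an example, with a nonconvex constraint, on which safeguarding prevents failure. Recent work allows the box to grow with $\rho$, and shows that global solution of the subproblems still gives optimal limit points for feasible problems, without a constraint qualification (De Marchi, Hoheisel and Mehlitz [4]; Birgin, De Marchi and Mehlitz [2]).

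Gill and Robinson [7, 8] place the box inside the subproblem. Their augmented Lagrangian is minimized over both primal and dual variables, so the dual variables may be bounded directly. Section 4 of [7] presents these *artificial bounds* as a regularization, intended in particular for problems that violate the Mangasarian-Fromovitz constraint qualification. The bounds are used in a bound-constrained method (pdBCL) and in an LCL method (pd$\ell_1$-LCL). It is natural to ask whether they give guarantees like those of safeguarding.

In this paper we show that for pd$\ell_1$-LCL they do not, even with convex data and exact subproblem solutions. Once the multiplier estimate leaves the box, each successful iteration can double its distance from the box. We derive two consequences, and complement each with a positive result.

The first is a superpolynomial lower bound on linear programs, with a matching upper bound. It holds for every rate of increase of $\rho$, under a condition that lets the estimate leave the box. The second is convergence to the maximizer of a fixed convex program, for a narrower range of parameters. That program has Lagrange multipliers, but violates the linear independence condition assumed in [6]. The iterates have a single limit point, so the difficulty differs from the one concerning multiple limit points raised in [7, Section 5.2]. We know of no earlier examples of either kind for this method.

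Section 2 analyzes a single subproblem, and Section 3 states the algorithm. Sections 4 and 5 contain the two examples. Section 6 gives the corrected update.

### 1.1. Notation and Terminology

We write $\|\cdot\|$ for the two-norm, $e$ for the vector of ones, $[y]_i$ for a component of $y$, and $\mathcal L(x,y)=f(x)-y^Tc(x)$. A point $x\in X$ is *stationary* for a function $G$ if $\nabla G(x)^T(x'-x)\ge0$ for all $x'\in X$. The letter $C$ denotes a positive constant that may change from line to line.

Problem (NP) is a *convex program* if it has a solution $x^*$, $f$ is convex on $X$, and each $c_i$ is either affine or of the form $-h_i(x)-w_i$. Here $h_i$ is convex on $X$, and $w_i\in[0,\infty)$ is a slack variable that occurs elsewhere only through a term $-\lambda_iw_i$ of $f$, with $\lambda_i\ge0$. Eliminating the slacks gives a convex objective and the constraints $h_i\le0$. We set $f^*=f(x^*)$, and call $y^*$ a *Lagrange multiplier* if $\mathcal L(x,y^*)\ge f^*$ on $X$.

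## 2. The Effect of the Artificial Bounds

Given an estimate $y^e$, let $\pi(x)=y^e-\rho c(x)$. For $\nu>0$, the function (3.2) of [7], with $\mu=1/\rho$, is

$$\mathcal M(x,y)=f(x)+\frac1{2\rho}\Big(\|\pi(x)\|^2-\|y^e\|^2+\nu\|y-\pi(x)\|^2\Big).$$

Let $P$ be the projection onto the box $B=[-\gamma,\gamma]^m$, and define

$$\Psi(v)=\tfrac12\|v\|^2+\tfrac\nu2\operatorname{dist}(v,B)^2,\qquad T(v)=\nabla\Psi(v)=v+\nu\big(v-P(v)\big).$$

Minimizing $\mathcal M$ over $y\in B$ gives $y=P(\pi(x))$ and leaves $f(x)+\Psi(\pi(x))/\rho$, up to a constant. The map $T$ acts componentwise, with slopes $1$ and $1+\nu$. Hence

$$\tfrac12\|v'-v\|^2\le\Psi(v')-\Psi(v)-T(v)^T(v'-v)\le\tfrac{1+\nu}2\|v'-v\|^2. \tag{2.1}$$

Its inverse is $T^{-1}(v)=v-\frac{\nu}{1+\nu}(v-P(v))$, which is nonexpansive.

A first-order point $x$ of the bounded subproblem is stationary for $\mathcal L(\cdot,\hat y)$, where $\hat y=T(\pi(x))$. The multiplier estimate is therefore $\hat y$, rather than the bounded variable $y$. For $\nu=1$ it is the estimate $2\pi-y$ used in [7].

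**Theorem 2.1.** *Consider a convex program and fix $y^e$, $\rho>0$ and $\nu>0$. Let $x$ and $x^0$ be the primal parts of first-order points for minimizing $\mathcal M$ over $X\times B$ and $X\times\mathbb R^m$, respectively. Then the estimates $\hat y=T(\pi(x))$ and $y^0=\pi(x^0)$ satisfy*

$$\operatorname{dist}(\hat y,B)^2\ \ge\ \operatorname{dist}(y^0,B)^2+\Big(1+\frac2\nu\Big)\|\hat y-y^0\|^2 .$$

**Proof.** Stationarity in a slack $w_i$ gives $[\hat y]_i\ge\lambda_i\ge0$. Thus $\mathcal L(\cdot,\hat y)$ is convex and $x$ minimizes it. Likewise, $x^0$ minimizes $\mathcal L(\cdot,y^0)$. With $d=\hat y-y^0$, adding the two resulting inequalities gives $d^T(c(x)-c(x^0))\ge0$.

Let $u=\hat y-P(\hat y)$. Then

$$\rho\big(c(x)-c(x^0)\big)=y^0-T^{-1}(\hat y)=\tfrac{\nu}{1+\nu}u-d,$$

so $u^Td\ge(1+1/\nu)\|d\|^2$. Consequently,

$$\operatorname{dist}(y^0,B)^2\le\|u-d\|^2\le\|u\|^2-(1+2/\nu)\|d\|^2.\qquad∎$$

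Equality holds when $c\equiv0$. From now on we take $\nu=1$, as do the algorithms of [7].

## 3. The Primal-Dual LCL Method

Let $\bar c_k$ be the linearization of $c$ at $x_k$, and let $B_k$, $P_k$, $\Psi_k$ and $T_k$ correspond to the bound $\gamma_k$. Once the dual and elastic variables are eliminated, subproblem (5.6) of [7] is to minimize over $X$ the function

$$F_k(x)=f(x)+\frac{\Psi_k\big(y_k^e-\rho_kc(x)\big)-\Psi_k(y_k^e)}{\rho_k}+\sigma_k\|\bar c_k(x)\|_1 .$$

By (2.1),

$$\tfrac12\rho_k\|c(x)\|^2\le F_k(x)-\mathcal L\big(x,T_k(y^e_k)\big)\le\rho_k\|c(x)\|^2+\sigma_k\|\bar c_k(x)\|_1. \tag{3.1}$$

An *exact solution* is a pair $(x_k^*,\Delta y_k)$ that satisfies the first-order conditions [7, (5.7)] with zero tolerances. With $c_k=c(x_k^*)$ and $\pi_k=y_k^e-\rho_kc_k$, these conditions are

$$x_k^*\ \text{ is stationary for }\ G_k(x)=f(x)-T_k(\pi_k)^Tc(x)-\Delta y_k^T\bar c_k(x), \tag{3.2a}$$

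$$\|\Delta y_k\|_\infty\le\sigma_k,\qquad \Delta y_k^T\bar c_k(x_k^*)=-\sigma_k\|\bar c_k(x_k^*)\|_1. \tag{3.2b}$$

We assume that exact solutions exist, as they do in our examples. All results hold for every choice among them.

The *parameters* are $\rho_0,\eta_0,\delta,\beta>0$, $\sigma_0\ge0$, $\tau,\tau_\sigma>1$ and $\alpha,\alpha_\gamma\in(0,1)$. Our $\alpha$, $\beta$ and $\tau$ are the $\alpha_\eta$, $\beta_\eta$ and $\tau_\rho$ of [7]. The following is Algorithm 5.3 of [7], with exact solutions, zero final tolerance and no stopping test. Quantities that are not assigned keep their values.

---

**Algorithm 3.1.** Exact pd$\ell_1$-LCL method.

Given $x_0\in X$ and $y_0$, set $y_0^e=y_0$, $\gamma_0=\|y_0\|_\infty+1$ and $j=0$. For $k=0,1,\dots$:

1. Find an exact solution and set $\tilde y_k=T_k(\pi_k)+\Delta y_k$.
2. If $\|c_k\|\le\eta_k$ [success]:
   - set $x_{k+1}=x_k^*$, $\;y^e_{k+1}=\tilde y_k$, $\;\eta_{k+1}=\eta_k/(1+\rho_k^\beta)$;
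   - if $\|\Delta y_k\|_\infty\ge\delta2^{-j}$, set $\sigma_{k+1}=\sigma_k/\tau_\sigma$;
   - increase $j$ by one.
3. Otherwise [failure]:
   - set $\rho_{k+1}=\tau\rho_k$, $\;\gamma_{k+1}=\tau^{\alpha_\gamma}\gamma_k$, $\;\sigma_{k+1}=\sigma_k/\tau_\sigma$;
   - set $\eta_{k+1}=\eta_0/(1+\rho_{k+1}^\alpha)$ and $j=0$.

---

*Phase* $i$ consists of the iterations with $\rho_k=r_i\triangleq\rho_0\tau^i$. In this phase $\gamma_k=\Gamma_i\triangleq\gamma_0\tau^{i\alpha_\gamma}$, and the tolerance after $j$ successes is

$$\eta_{i,j}=\eta_{i,0}(1+r_i^\beta)^{-j},\qquad \eta_{0,0}=\eta_0,\qquad \eta_{i,0}=\eta_0/(1+r_i^\alpha)\quad(i\ge1).$$

In particular, $\eta_k\to0$ and $\eta_k\le\min(\eta_0,C\rho_k^{-\alpha})$.

The next three lemmas do not depend on how $y_k^e$ is updated.

**Lemma 3.1.** *There is a constant $S$, depending only on $m$ and the parameters, such that $\sum_k\|\Delta y_k\|\le S$.*

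**Proof.** The iterations that reduce $\sigma_k$ contribute at most $\sigma_0/(1-1/\tau_\sigma)$ to $\sum_k\|\Delta y_k\|_\infty$. Any other iteration, at position $j$ of phase $i$, satisfies

$$\|\Delta y_k\|_\infty\le\min(\sigma_0\tau_\sigma^{-i},\delta2^{-j})\le(\sigma_0\delta)^{1/2}\tau_\sigma^{-i/2}2^{-j/2}.$$

This bound is summable over $(i,j)$. ∎

**Lemma 3.2.** *For a convex program with $\{x_k^*\}$ bounded, and each fixed $x\in X$,*

$$\mathcal L(x_k^*,\tilde y_k)\le\mathcal L(x,\tilde y_k)+O(\|\Delta y_k\|). \tag{3.3}$$

*In particular,*

$$f(x_k^*)-f^*\le\tilde y_k^Tc_k+O(\|\Delta y_k\|). \tag{3.4}$$

*If $c$ is affine, the error terms vanish and boundedness is not needed.*

**Proof.** The gradients of $G_k$ and $\mathcal L(\cdot,\tilde y_k)$ at $x_k^*$ differ by $(J(x_k^*)-J(x_k))^T\Delta y_k$, where $J$ is the Jacobian of $c$. The slack components of this difference are zero. Hence (3.2a) gives $[\tilde y_k]_i\ge0$ for each nonaffine constraint, and $\mathcal L(\cdot,\tilde y_k)$ is convex. Its gradient inequality gives (3.3), and the choice $x=x^*$ gives (3.4). ∎

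The growth condition in the next lemma is familiar from safeguarded methods (see [2, (2.7)]).

**Lemma 3.3.** *For a convex program with $\{x_k^*\}$ bounded, suppose that $\rho_k\to\infty$ and $\|y_k^e\|^2/\rho_k\to0$. Then every limit point of $\{x_k^*\}$ is a solution.*

**Proof.** By (2.1), $(T_k(\pi_k)-T_k(y_k^e))^Tc_k\le-\rho_k\|c_k\|^2$. With $b_k=2\|y_k^e\|+S$, it follows that

$$\tilde y_k^Tc_k\le b_k\|c_k\|-\rho_k\|c_k\|^2\le b_k^2/(2\rho_k)-\tfrac12\rho_k\|c_k\|^2.$$

Now (3.4) gives $f(x_k^*)+\frac12\rho_k\|c_k\|^2\le f^*+o(1)$. ∎

## 4. Linear Constraints

Suppose that $c$ is affine. Then $(x_k^*,\tilde y_k)$ satisfies every first-order condition for (NP) except feasibility. A run with final tolerance $\epsilon$ therefore follows Algorithm 3.1 and stops at

$$k(\epsilon)=\min\{k:\|c_k\|\le\epsilon\}.$$

For $0<\epsilon<1/3$, define

$$\ell=\ln(1/\epsilon),\qquad\kappa=\frac{\ln2}{\beta\ln\tau},\qquad E(\epsilon)=\exp(\kappa\,\ell\ln\ell)=\epsilon^{-\kappa\ln\ln(1/\epsilon)}.$$

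The next lemma shows that $E(\epsilon)$ is, up to a power of $\epsilon$, the result of doubling once for every tolerance $\eta_{i,j}\ge\epsilon$.

**Lemma 4.1.** *The number of pairs $(i,j)$ with $\eta_{i,j}\ge\epsilon$ is $\ell\ln\ell/(\beta\ln\tau)+O(\ell)$. The same holds for the pairs with $N<i\le\omega\ell$, for any fixed $N\ge0$ and $\omega>0$.*

**Proof.** For $i\ge1$, the number of admissible $j$ is the positive part of

$$1+\left\lfloor\frac{\ell+\ln\eta_{i,0}}{\ln(1+r_i^\beta)}\right\rfloor .$$

Since $\ln\eta_{i,0}=O(i)$ and $\ln(1+r_i^\beta)=i\beta\ln\tau+O(1)$, this number is $\ell/(i\beta\ln\tau)+O(1+\ell/i^2)$. It is zero for $i>C\ell$, and phase $0$ contributes $O(\ell)$. Summing over $i$ gives both claims. ∎

### 4.1. An upper bound

**Assumption A.** Problem (NP) is a convex program with affine constraints and a Lagrange multiplier $y^*$, and $\max(\|y^*\|,\|y_0\|)\le R$.

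Under this assumption, all constants depend only on $R$, $m$ and the parameters. Define

$$V_k(v)=\tfrac12\|v-y^*\|^2+\tfrac12\operatorname{dist}(v,B_k)^2.$$

**Lemma 4.2.** *Under Assumption A, and for any update of $y_k^e$, we have $V_k(\pi_k)\le V_k(y_k^e)$. If $1+\|y_k^e\|\le Y$ for all $k\le k(\epsilon)$, then $k(\epsilon)$ is finite, and at $k=k(\epsilon)$,*

$$\rho_k\le CY/\epsilon,\qquad\|\tilde y_k\|\le CY,\qquad|f(x_k^*)-f^*|\le CY\epsilon .$$

**Proof.** Lemma 3.2 and the definition of $y^*$ give

$$y^{*T}c_k\le f(x_k^*)-f^*\le\tilde y_k^Tc_k. \tag{4.1}$$

Since $\Delta y_k^Tc_k\le0$, it follows that $(T_k(\pi_k)-y^*)^Tc_k\ge0$. The function $V_k$ is convex with gradient $T_k-y^*$, and $y_k^e=\pi_k+\rho_kc_k$. Hence $V_k(\pi_k)\le V_k(y_k^e)$.

Thus $\|\pi_k\|$, $\|\tilde y_k\|$ and $\rho_k\|c_k\|$ are at most $CY$. For $k<k(\epsilon)$ this gives $\rho_k<CY/\epsilon$, so there are finitely many failures. Each success with $k<k(\epsilon)$ has $\eta_k>\epsilon$, so there are also finitely many successes. The stated bounds follow, the last by (4.1). ∎

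**Theorem 4.1.** *Under Assumption A, $k=k(\epsilon)$ is finite and*

$$\max\big(\rho_k,\ \|\tilde y_k\|,\ |f(x_k^*)-f^*|\big)\le\epsilon^{-C}E(\epsilon).$$

**Proof.** A success with $k<k(\epsilon)$ has $\eta_k>\epsilon$, and hence $\rho_k\le C\epsilon^{-1/\alpha}$. Therefore

$$\|y^e_{k+1}\|\le2\|\pi_k\|+S\le2\|y_k^e\|+C\epsilon^{-1/\alpha}.$$

By Lemma 4.1, we may take $Y=\epsilon^{-C}E(\epsilon)$ in Lemma 4.2. ∎

### 4.2. A matching lower bound

Let $b=(2\epsilon,\epsilon^2)$, and consider the linear program

$$\begin{array}{ll}\underset{w_1,\,w_2,\,s\ \ge\ 0}{\text{minimize}}& s-\lambda(w_1+w_2)\\ \text{subject to}& b_1-w_1=0,\qquad b_2-w_2+as=0.\end{array} \tag{4.2}$$

If $0<a<1/\lambda$, it has the unique, nondegenerate solution $(w,s)=(b,0)$ and the unique multiplier $y^*=\lambda e$.

**Theorem 4.2.** *Suppose that $\alpha+\alpha_\gamma<1$ or $\rho_0\eta_0\ge2$, and let $y_0=0$. There are constants $\lambda$ and $C$, depending only on the parameters, with the following property. For every sufficiently small $\epsilon$, there is an $a\in(0,1/\lambda)$ such that Algorithm 3.1, applied to (4.2), gives at $k=k(\epsilon)$*

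$$\min\big(\rho_k,\ \|\tilde y_k\|,\ f(x_k^*)-f^*\big)\ge\epsilon^{C}E(\epsilon).$$

**Proof.** We omit the iteration index. Condition (3.2a) is

$$\tilde y\ge\lambda e,\qquad[\tilde y]_2\le1/a,\qquad w_i([\tilde y]_i-\lambda)=0,\qquad s(1-a[\tilde y]_2)=0. \tag{4.3}$$

The subproblem separates into one convex problem for each constraint. Its penalty term is strictly convex in $c$, so all solutions have the same $c$. If $[c]_i\ne0$, then (3.2b) determines $[\tilde y]_i$, and (4.3) determines the corresponding variables. It is therefore enough to exhibit solutions.

*Step 1: leaving the box.* Let $\lambda>\sigma_0$. While $y^e=0$, the solution is

$$\tilde y=\lambda e,\quad\Delta y=\sigma e,\quad\pi=T^{-1}\big((\lambda-\sigma)e\big),\quad c=-\pi/\rho,\quad w=b-c,\quad s=0.$$

The vector $c$ does not depend on $\epsilon$ or $a$. Let $N$ be the phase of the first success. We choose $\lambda$ so that

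$$\lambda>\Gamma_N+\sigma_0. \tag{4.4}$$

Suppose that $\alpha+\alpha_\gamma<1$. The bound $\|c\|\le\sqrt2\lambda/\rho$ gives $r_N=O(\lambda^{1/(1-\alpha)})$. Hence $\Gamma_N=o(\lambda)$, and any large $\lambda$ satisfies (4.4).

If instead $\rho_0\eta_0\ge2$, take $\lambda=\sigma_0+3/2$. The first iteration has $\pi=\frac54e$ and succeeds, so $N=0$ and (4.4) holds.

For small $\epsilon$, none of these iterations stops the run. After them, $y^e=\lambda e$.

*Step 2: doubling.* Suppose that $y^e\ge\lambda e$, and that a number $K$ satisfies

$$\gamma+\sigma_0+4\rho\epsilon\le K<\min_i[y^e]_i .$$

The choice $(w,s)=0$, $\Delta y=-\sigma e$ gives $c=b$, $\pi>\gamma e$, and

$$\tilde y=2y^e-(\gamma+\sigma)e-2\rho b,\qquad\text{so that}\qquad\tilde y-Ke\ge2(y^e-Ke). \tag{4.5}$$

By (4.3), this is the solution provided that $[\tilde y]_2\le1/a$. We first follow (4.5) without this proviso, and then choose $a$ so that it holds. Since $2\epsilon<\|b\|<3\epsilon$, no such iteration stops the run, and it succeeds exactly when $\eta_{i,j}\ge\|b\|$.

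In phase $N$, use a fixed $K\in(\Gamma_N+\sigma_0,\lambda)$. The number of successes in this phase is at least a positive multiple of $\ell$. The phase therefore ends with $y^e\ge\epsilon^{-2\chi}e$, for a constant $\chi>0$.

Let $I=\lfloor\chi\ell/\ln\tau\rfloor$. In phases $N+1,\dots,I$, use

$$K=\Gamma_I+\sigma_0+4r_I\epsilon=O(\epsilon^{-\chi}).$$

Let $(Y_1,Y)$ be the value of $y^e$ after the last success in these phases. Since $b_2<b_1$, (4.5) and Lemma 4.1, applied with tolerance $\|b\|$, give

$$Y\ge Y_1\ge\epsilon^CE(\epsilon). \tag{4.6}$$

Set $a=2/(3Y)$. Up to and including the last success, $[y^e]_2\le(Y+K)/2$. Hence $[\tilde y]_2\le Y+K<1/a$, and the proviso holds throughout.

*Step 3: termination.* Let $y^e=(Y_1,Y)$ and $\rho\le2\tau Y/\epsilon$. By (4.6), $Y$ grows faster than every power of $1/\epsilon$, so $\gamma=O((Y/\epsilon)^{\alpha_\gamma})=o(Y)$. The solution for the second constraint is

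$$[\tilde y]_2=\frac{3Y}2,\qquad[c]_2=\frac{Y/2-\gamma-\sigma}{2\rho},\qquad w_2=0,\qquad s=\frac{[c]_2-b_2}a .$$

Indeed, $Y/(5\rho)\le[c]_2\le Y/(4\rho)$, so that $[\pi]_2>\gamma$ and $[c]_2\ge\epsilon/(10\tau)>b_2$.

For the first constraint, $[c]_1\le0$ would give both $w_1>0$ and $[\tilde y]_1\ge Y_1-\sigma_0>\lambda$, contrary to (4.3). Also, $[\tilde y]_1\ge\lambda>\sigma_0$ forces $[\pi]_1>0$. Thus $0<[c]_1<Y/\rho$, and

$$Y/(5\rho)\le\|c\|\le2Y/\rho .$$

A success that does not stop the run would require $\rho\le C\epsilon^{-1/\alpha}$ and $Y/(5\rho)\le\eta_0$, which (4.6) excludes. The estimate $y^e$ is therefore unchanged until the run stops. This happens no later than the first iteration with $\rho\ge2Y/\epsilon$, and so within the assumed range of $\rho$.

At termination, $\rho\ge Y/(5\epsilon)$ and $\|\tilde y\|\ge3Y/2$. Moreover, $w\le b$, so

$$f-f^*\ge s\ge\frac{3Y}2\Big(\frac{\epsilon}{10\tau}-\epsilon^2\Big).$$

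The result follows from (4.6). ∎

These programs satisfy Assumption A with $R=\sqrt2\lambda$, so the constant $\kappa$ in Theorem 4.1 is sharp.

The small coefficient $a$ is not needed to force a large penalty parameter. For the one-variable problem of minimizing $-\lambda w$ subject to $2\epsilon-w=0$ and $w\ge0$, the arguments of Steps 1 and 2 still apply. The run cannot stop while $\gamma+\sigma_0+4\rho\epsilon<y^e$, and so it ends with $\rho\ge\epsilon^CE(\epsilon)$.

## 5. Nonlinear Constraints

### 5.1. Convergence to a maximizer

With nonlinear constraints, the doubling can change the limit of the iteration. Let $x=(t,s,w_1,w_2)$ and $q(t,s)=A|t|^p/s$, where $A>0$ and $p\ge2$. The function $q$ is convex and twice continuously differentiable for $s>0$. For a vector $\lambda>0$, consider

$$\begin{array}{ll}\text{minimize}& s-\lambda^Tw\\ \text{subject to}&-q(t,s)-t-w_1=0,\qquad-q(t,s)+t-w_2=0,\\&1\le s\le2,\qquad w\ge0 .\end{array} \tag{5.1}$$

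The feasible set is the segment $t=0$, $w=0$, $1\le s\le2$, on which $f=s$. Every vector $Ye$ with $Y\ge\max_i\lambda_i$ is a Lagrange multiplier.

**Theorem 5.1.** *Suppose that $\alpha<1/2$, $\alpha+\alpha_\gamma<1$ and $\tau\le2$. There are $p$, $A$ and $\lambda$ such that Algorithm 3.1, applied to (5.1) from the solution $x_0=(0,1,0,0)$ with $y_0=0$, gives*

$$x_k^*\to(0,2,0,0).$$

*This point is the unique maximizer of $f$ on the feasible set, and is not a KKT point.*

Write $e'=(-1,1)^T$. Then $c=-qe+te'-w$, and

$$\mathcal L(x,Ye+Ze')=s+2Yq-2Zt+(Ye+Ze'-\lambda)^Tw. \tag{5.2}$$

Minimizing over $t$ gives $Yq=Zt/p$, and the derivative in $s$ is negative when this quantity is large. We construct a run in which $t\to0$ while the doubling makes $Zt\to\infty$.

**Lemma 5.1.** *If $\lambda>\sigma_0e$, each subproblem for (5.1) has an exact solution, and any such $x_k^*$ is a global minimizer of $F_k$. The associated function $G_k$ is convex. Every other solution minimizes this same $G_k$ and has the same value of $c$.*

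**Proof.** On $X$ we have $|t|\le\|c\|$ and $w_i\le2\|c\|$, so $F_k$ is coercive by (3.1). For an exact solution, stationarity in $w$ gives $T_k(\pi_k)\ge\lambda-\sigma_0e>0$. Hence $G_k$ is convex and $x_k^*$ minimizes it. The remaining claims follow from (2.1) and (3.2b), which give

$$F_k(x)-F_k(x_k^*)\ge G_k(x)-G_k(x_k^*)+\tfrac12\rho_k\|c(x)-c_k\|^2.\qquad∎$$

Fix $a$ with $\alpha<a<\min(\frac12,\alpha+\beta)$, and define $p\ge2$ by $\tau^{a(p-2)}=2/\tau$. Set

$$\theta=\tfrac12\tau^{1-a}\in(\tfrac12,1),\qquad\zeta=2\theta/(1-\theta)>2 .$$

Let $N$ be a large integer. For $i\ge N$, define $\bar\sigma_i=\sigma_0\tau_\sigma^{-i}$ and

$$\bar t_i=r_i^{-a},\qquad\bar Z_i=\zeta r_i^{1-a},\qquad\bar Y_i=2^{i-N}\sqrt2\,\eta_0\,\tau^{-(1-\alpha)/2}\,r_N^{1-\alpha}.$$

Choose $A$ so that $\bar Z_i=\frac12Ap\,\bar Y_i\bar t_i^{\,p-1}$ for $i=N$. By the choice of $p$, this identity then holds for all $i\ge N$.

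In the rest of this subsection, constants are independent of $N$, and $o(1)$ tends to zero as $N\to\infty$, uniformly for $i\ge N$. The three terms of

$$\phi_i=\Gamma_i/\bar Y_i+\bar Z_i/\bar Y_i+1/\bar Z_i$$

decrease geometrically, with ratios $\tau^{\alpha_\gamma}/2$, $\theta$ and $1/(2\theta)$. Moreover, $\phi_N\to0$, because $\alpha_\gamma<1-\alpha$ and $\alpha<a<1$. Hence $\sum_{j\ge i}\phi_j\le C\phi_i=o(1)$.

**Lemma 5.2.** *For large $N$, there are positive sequences $Y_i$, $Z_i$, $t_i$ $(i\ge N)$, equal to $\bar Y_i$, $\bar Z_i$, $\bar t_i$ up to factors $1+o(1)$, such that, with $q_i=q(t_i,2)$,*

$$Z_it_i=pY_iq_i\qquad(i\ge N), \tag{5.3}$$

$$Y_i=2Y_{i-1}-\Gamma_i+2r_iq_i,\qquad Z_i=2Z_{i-1}-2r_it_i-\bar\sigma_i\qquad(i>N). \tag{5.4}$$

**Proof.** In terms of $u_i=Y_i/\bar Y_i$, $z_i=Z_i/\bar Z_i$ and $\xi_i=t_i/\bar t_i$, the equations become $\xi_i=(z_i/u_i)^{1/(p-1)}$ and

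$$u_{i-1}=u_i+\frac{\Gamma_i}{\bar Y_i}-\frac2{p\zeta}\Big(\frac{\bar Z_i}{\bar Y_i}\Big)^2\xi_i^p,\qquad z_{i-1}=\theta z_i+(1-\theta)\xi_i+\theta\frac{\bar\sigma_i}{\bar Z_i}.$$

Fix $M>N$, and run this recurrence backward from $u_M=z_M=1$. Suppose that $u_j,z_j\in[\frac12,2]$ for $i\le j\le M$. Then $\xi_j\le4$, and the first equation gives $|u_j-1|\le C\phi_j$ for $i-1\le j\le M$. Since $p\ge2$,

$$|\xi_j-1|\le|z_j/u_j-1|\le|z_j-1|+4|u_j-1|.$$

The second equation therefore gives $|z_{j-1}-1|\le|z_j-1|+C\phi_j$.

Thus $u_{i-1}$ and $z_{i-1}$ are within $C\phi_N$ of one, with $C$ independent of $i$ and $M$. For large $N$, the induction continues down to index $N$. A diagonal subsequence as $M\to\infty$ gives the required sequences. ∎

**Proof of Theorem 5.1.** Define

$$y^{(i)}=Y_ie+Z_ie',\qquad x^{(i)}=(t_i,2,0,0),\qquad\lambda=y^{(N)}.$$

The components of $y^{(i)}$ are $(1+o(1))\bar Y_i$. Take $N$ so large that $\lambda>\sigma_0e$ and $\bar\sigma_N<\delta$.

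We show by induction that each phase $i<N$ is a single failure, and that each phase $i\ge N$ is a success that sets $y^e=y^{(i)}$, followed by a failure. Such a success does not reduce $\sigma$, so $\sigma=\bar\sigma_i$ throughout phase $i\ge N$.

Two estimates are used repeatedly. First, $Z_it_i=(1+o(1))\zeta r_i^{1-2a}$ is uniformly large. Second, $A\bar t_i^{\,p-1}=o(1)$. Hence, at points with $s=2$ and $t=O(\bar t_i)$, both $q$ and its linearization about any other such point are $o(\bar t_i)$.

*Case 1: phases $i<N$.* Here $y^e=0$, and $T(\pi)\ge\lambda-\sigma_0e$ gives $\pi\ge\frac12(\lambda-\sigma_0e)$. Thus

$$\|c\|\ge(1-o(1))\frac{\bar Y_N}{\sqrt2\,r_i}\ge(1-o(1))\,\tau^{(1-\alpha)/2}\eta_0r_i^{-\alpha}.$$

The last expression exceeds $\eta_{i,0}$ for $i\ge1$. For $i=0$, the middle expression tends to infinity with $N$. In either case the iteration fails.

*Case 2: the first iteration of phase $N$.* The linearization at $x_0$ is $\bar c=te'-w$. Take $s=2$, and define $t>0$ by $Z_Nt=p(Y_N-\bar\sigma_N)q(t,2)$, so that $t=(1+o(1))\bar t_N$. Set

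$$\Delta y=\bar\sigma_Ne,\qquad\pi=\tfrac12\big(\lambda+(\Gamma_N-\bar\sigma_N)e\big),\qquad w=\pi/r_N-qe+te'.$$

Then $c=-\pi/r_N$. The components of $\pi/r_N$ have order $r_N^{-\alpha}$, which dominates $\bar t_N$. Hence $w>0$ and $\bar c<0$, and (3.2b) holds. Also $\pi>\Gamma_Ne$, so $\tilde y=\lambda$ and

$$G=s+2(Y_N-\bar\sigma_N)q-2Z_Nt .$$

At the chosen point, $\partial_tG=0$ and $\partial_sG=1-Z_Nt/p<0$, which proves (3.2a). The iteration succeeds because

$$\|c\|=(1+o(1))\tau^{-(1-\alpha)/2}\eta_0r_N^{-\alpha}<\eta_{N,0}.$$

*Case 3: the first iteration of phase $i>N$.* Take $x=x^{(i)}$ and $\Delta y=-\bar\sigma_ie'$. Since $\bar c=t_ie'+o(\bar t_i)$, condition (3.2b) holds. Moreover,

$$\pi=(Y_{i-1}+r_iq_i)e+(Z_{i-1}-r_it_i)e'>\Gamma_ie,$$

so (5.4) gives $\tilde y=y^{(i)}$. The function $e'^Tc$ is affine, and therefore $G=\mathcal L(\cdot,y^{(i)})$. By (5.2) and (5.3),

$$\partial_tG=0,\qquad\partial_sG=1-Z_it_i/p<0,\qquad\nabla_wG=y^{(i)}-\lambda>0.$$

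This proves (3.2a). The iteration succeeds because $\|c\|=(\sqrt2+o(1))r_i^{-a}$ and $a>\alpha$.

The solutions in Cases 2 and 3 are unique. By Lemma 5.1, any other solution minimizes $G$. It has $s=2$ because $\partial_sG<0$, the same $t$ by strict convexity in $t$, and the same $w$ because $c$ is the same. The signs of $\bar c$ then determine $\Delta y$.

*Case 4: the second iteration of phase $i\ge N$.* Now $T(y^e)=(2Y_i-\Gamma_i)e+2Z_ie'\ge\lambda$. The upper bound in (3.1), together with (5.2) and (5.3), gives

$$F(x^{(i)})\le\Big(\frac4p-4+\frac2\zeta+o(1)\Big)Z_it_i\le-Z_it_i .$$

Any solution $(t,s,w)$ is a global minimizer of $F$, so the lower bound in (3.1) gives

$$-4Z_it+\tfrac12r_i\|c\|^2\le-Z_it_i. \tag{5.5}$$

Hence $\|c\|\ge t\ge t_i/4$. Since $\eta_{i,1}\le\eta_0r_i^{-\alpha-\beta}$ and $a<\alpha+\beta$, the iteration fails. This completes the induction.

It remains to locate the rejected point. By (5.5), $\|c\|\le8Z_i/r_i$. Thus $t$ and $w$ are $O(\bar t_i)$, and $\pi=y^{(i)}+O(Z_i)$, which gives $T(\pi)\ge Y_ie$. Using $t\ge t_i/4$ and $s\le2$, we obtain

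$$\partial_sG=1-e^TT(\pi)\,q/s+o(1)\le1-4^{-p}Y_iq_i+o(1)<0 .$$

Therefore $s=2$. Every subproblem solution in phase $i>N$ thus has $s=2$ and $t,w=O(r_i^{-a})$, which proves convergence.

At the limit, $\partial_s\mathcal L=1$ for every $y$, while $s$ is at its upper bound. The limit is therefore not a KKT point. ∎

### 5.2. The threshold for the feasibility exponent

For $\alpha_\gamma\le1/2$ and $\tau\le2$, Theorem 5.1 applies to every $\alpha<1/2$. The next result shows that this value cannot be increased.

**Theorem 5.2.** *Suppose that $\alpha>\max(\frac12,\alpha_\gamma)$. If Algorithm 3.1 is applied to a convex program and $\{x_k^*\}$ is bounded, then some limit point of $\{x_k^*\}$ is a solution.*

**Proof.** If there are finitely many successes, Lemma 3.3 applies. Otherwise, renumber so that $k$ counts only the successes. Then $c_k\to0$, $\|c_k\|\le C\rho_k^{-\alpha}$, and

$$y^e_{k+1}=\tilde y_k=2y^e_k+d_k,\qquad d_k=-2\rho_kc_k-P_k(\pi_k)+\Delta y_k .$$

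We have $\|d_k\|\le C\rho_k^b$, where $b=\max(1-\alpha,\alpha_\gamma)<\alpha$.

Suppose that no limit point is a solution. Then (3.4) gives

$$\liminf_k\ \tilde y_k^Tc_k>0. \tag{5.6}$$

Hence $\|\tilde y_k\|\to\infty$ and $\rho_k^\alpha=O(\|\tilde y_k\|)$. It follows that $d_k=o(\|\tilde y_k\|)$, and so $\|y^e_{k+1}\|/\|y^e_k\|\to2$. Fix $\chi\in(2^{b/\alpha},2)$. Then $\rho_k^b/\chi^k\to0$, the limit $v=\lim2^{-k}y_k^e$ exists, and

$$\tilde y_k=2^{k+1}v-\sum_{j>k}2^{k-j}d_j .$$

Dividing (3.3) by $2^{k+1}$ and taking limits gives $v^Tc(x)\le0$ for every $x\in X$. In particular, $v^Tc_k\le0$.

A positive sequence that tends to zero has infinitely many terms that are at least as large as all later terms. For infinitely many $k$, therefore, $\rho_j^b\le\chi^{j-k}\rho_k^b$ for all $j>k$. Along these indices,

$$\tilde y_k^Tc_k\le C\|c_k\|\rho_k^b\sum_{j>k}(\chi/2)^{j-k}\le C\|c_k\|^{1-b/\alpha}\to0,$$

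which contradicts (5.6). ∎

## 6. A Corrected Multiplier Update

At a feasible point, the subproblem uses the multiplier $T_k(y_k^e)$. The vector $\tilde y_k$ already includes one application of $T_k$, so the update $y^e_{k+1}=\tilde y_k$ applies this expanding map again at every success. This suggests replacing the update by

$$y^e_{k+1}=T_k^{-1}(\tilde y_k)=\tfrac12\big(\tilde y_k+P_k(\tilde y_k)\big). \tag{6.1}$$

For $\sigma_k=0$ and fixed $\gamma_k$, the result is a nonquadratic multiplier method of the type studied by Bertsekas [1, Chapter 5] and Eckstein [5]. The use of $V_k$ below is the Bregman-distance argument for such methods.

**Theorem 6.1.** *Modify Algorithm 3.1 either by using (6.1), or by removing the artificial bounds. For all values of the parameters, the following hold.*

- **(i)** *Under Assumption A, $k=k(\epsilon)$ is finite, with $\rho_k\le C/\epsilon$, $\|\tilde y_k\|\le C$ and $|f(x_k^*)-f^*|\le C\epsilon$.*
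- **(ii)** *For a convex program with $\{x_k^*\}$ bounded, every limit point of $\{x_k^*\}$ is a solution.*

**Proof.** Removing the bounds is the case $\gamma_k=\infty$ of (6.1). Since $T_k^{-1}$ is nonexpansive, every success satisfies

$$\|y^e_{k+1}-\pi_k\|\le\|\Delta y_k\|. \tag{6.2}$$

The functions $V_k^{1/2}$ and $\Psi_k^{1/2}$ have Lipschitz constant one, and they do not increase when the box grows.

(i) By Lemma 4.2 and (6.2), iteration $k$ increases $V_k(y_k^e)^{1/2}$ by at most $\|\Delta y_k\|$. Lemma 3.1 then gives $\|y_k^e\|\le C$, and Lemma 4.2 gives the result.

(ii) If $\rho_k$ is bounded, all late iterations succeed and $\sum_k\rho_k\|c_k\|<\infty$. By (6.2), $y_k^e$ and $\tilde y_k$ are bounded, and the claim follows from (3.4).

Suppose that $\rho_k\to\infty$, and set $W_k=\Psi_k(y_k^e)^{1/2}$. Failures do not increase $W_k$. Limit points of the successful iterates are feasible, so at successes, convexity and (3.4) give

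$$\Psi_k(\pi_k)-\Psi_k(y_k^e)\le-\rho_k(\tilde y_k-\Delta y_k)^Tc_k\le\rho_k\big(f^*-f(x_k^*)+o(1)\big)\le o(\rho_k).$$

Together with (6.2), this yields

$$W_{k+1}-W_k\le\min\big(o(\rho_k^{1/2}),\ \rho_k\eta_k\big)+\|\Delta y_k\|.$$

In phase $i$, use the first bound at positions $j<1/\beta$ and the second at the others. Since $\sum_{j\ge1/\beta}r_i\eta_{i,j}\le C$, the total increase in the phase is $o(r_i^{1/2})$. The $r_i$ grow geometrically, so $W_k=o(\rho_k^{1/2})$, and Lemma 3.3 applies. ∎

Part (ii) covers the example of Theorem 5.1. There, (6.2) gives $\|y_k^e\|=O(\rho_k)$, and the accepted points are bounded because they satisfy $\|c\|\le\eta_0$. The inequality $F_k(x_k^*)\le F_k(x^*)$ and (3.1) then bound $c_k$, and hence $x_k^*$.

Table 1 compares the methods under Assumption A. The first row is the sharp worst case, for $m\ge2$, sufficiently large fixed $R$, and parameters as in Theorem 4.2.

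Table 1: Values at termination with tolerance $\epsilon$.

| | Penalty parameter | Multiplier estimate | Objective error |
|---|---|---|---|
| Original update | $E(\epsilon)\,\epsilon^{O(1)}$ | $E(\epsilon)\,\epsilon^{O(1)}$ | $E(\epsilon)\,\epsilon^{O(1)}$ |
| Update (6.1), or no bounds | $O(1/\epsilon)$ | $O(1)$ | $O(\epsilon)$ |

## 7. Conclusion

For convex programs, artificial bounds on the primal-dual augmented Lagrangian repel the multiplier estimate from the box. In the exact pd$\ell_1$-LCL method this effect accumulates. Under the stated conditions on the parameters, it causes superpolynomial growth on linear programs and convergence to the maximizer of a convex program. The update (6.1) prevents both and leaves the subproblem unchanged.

Theorem 2.1 also applies to the pdBCL subproblem, but the two examples do not apply to that method, which keeps $y^e$ inside the box. We have not determined whether convergence to a nonoptimal point of a fixed convex program can occur for parameters covered by neither Theorem 5.1 nor Theorem 5.2. These include $\alpha=1/2$, and $\tau>2$ with $\alpha<1/2$.
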